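\documentclass[12pt]{iopart}

\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax

\usepackage{iopams}
\usepackage{amsmath}
\usepackage{dsfont}

\begin{document}

\title[Matrix Moments from Two Columns]{First and Second Matrix Moment of the
  Real, Doubly Correlated Algebraic Wishart Model from Two Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Heavy--tailed $K\times N$ data matrices can be modeled by replacing
  the Gaussian of the doubly correlated Wishart model with a
  determinant raised to the power $-L$. Guhr and Schell obtained the
  first two matrix moments of the real model from Aomoto and
  Ingham--Siegel integrals. We give an elementary proof of both
  formulae in their full ranges, $L>(K+N+1)/2$ and $L>(K+N+3)/2$,
  respectively. The distribution is a telescoping product over the
  columns, and only two columns matter. A Gamma integral and the second
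  and fourth moments of a Gaussian vector then suffice. We also find
  that the matrix variance factorizes, correct one coefficient in its
  stated form, and compute the third matrix moment for $L>(K+N+5)/2$.
\end{abstract}

\vspace{2pc}
\noindent{\it Keywords}: random matrix theory, algebraic heavy tails, matrix $t$ distribution

\section{Introduction}
\label{sec0}

Sample covariance matrices are commonly compared with the Wishart
model~\cite{Wishart1928}, in which the data are Gaussian. When the data
have heavy tails, an algebraic weight is more appropriate. Building on
Refs.~\cite{FK2009,WWKK2016}, Guhr and Schell~\cite{GS2020} studied such
a weight, a negative power of a determinant, with correlations among
the rows as well as among the columns. The matrix moments link its
parameters to measurable quantities, and the main result of
Ref.~\cite{GS2020} is the evaluation of the first and the second one.
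That derivation proceeds through a generating function, an integral
over positive definite matrices, a limit of the Aomoto integral and two
block decompositions of Ingham--Siegel integrals.

In statistics, the same weight is called the matrix $t$
distribution~\cite{Kshirsagar1961,Dickey1967,Dawid1981}, and its
moments have a literature of their own. The shortest derivation we know
of is the textbook one~\cite[Chap.~4]{GN2000}. One writes the
distribution as a Gaussian with an inverse Wishart covariance matrix,
applies Wick's rule and inserts the second moments of the inverse
Wishart distribution. The difficulty then resides in the latter, which
are essentially the three integrals $\Psi_d$, $\Psi_p$ and $\Psi_m$ of
Ref.~\cite{GS2020}. They are known from Haff's integration by parts on
the cone of positive definite matrices~\cite{Haff1979}, from the work
of von Rosen~\cite{vonRosen1988} and, to all orders, from orthogonal
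Weingarten functions~\cite{Matsumoto2012}. Fourth moments of the matrix
$t$ distribution are also needed in recent work on Stein's
method~\cite{GOR2026}.

Here, we prove the formulae of Ref.~\cite{GS2020} without an auxiliary
Wishart matrix. No integral over positive definite matrices, eigenvalues
or the orthogonal group occurs, and there is no system of equations to
solve. The square of the sample covariance matrix couples at most two
columns of the data matrix. Averaging over the second column, with the
first one held fixed, takes only the covariance of a Student vector,
and the result is linear in the dyadic product of the first column. The
second matrix moment thus reduces to moments of a single vector.

Two ingredients are borrowed. The decomposition of the matrix $t$
distribution into conditional Student distributions is
classical~\cite{Dickey1967}, see also Ref.~\cite[Sec.~8.4]{BT1973} for
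its use in Bayesian regression. We rederive it in one line. Sorting
terms by permutation symmetry after diagonalizing one correlation matrix
is done in Ref.~\cite{GS2020}, where it is applied to the auxiliary
matrix. Our contribution is the observation that these two steps,
applied to the columns themselves, already finish the calculation.

In Sec.~\ref{sec1}, we define the model and factorize it. The first and
the second matrix moment follow in Secs.~\ref{sec2} and~\ref{sec3}. The
two formulae to be proved are Eqs.~\eqref{first} and~\eqref{second}.
Section~\ref{sec4} contains our conclusions. The third moment, which is
not needed for the rest, is deferred to the Appendix.

\section{Determinantal Distribution and its Factorization}
\label{sec1}

We fix the notation and pass to columns in Sec.~\ref{sec11}. After
treating a single vector in Sec.~\ref{sec12}, we factorize the
distribution in Sec.~\ref{sec13}.

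\subsection{Determinantal Distribution and Matrix Moments}
\label{sec11}

Let $K,N\ge 1$ be arbitrary, and let $\Sigma$ and $\Xi$ be real positive
definite matrices of dimensions $K\times K$ and $N\times N$. For $M>0$
and real $L>(K+N-1)/2$, the real $K\times N$ matrix $X$ is drawn from
the probability density
\begin{align}
  w_A(X|\Sigma,\Xi) \propto
  {\det}^{-L}\left(\mathds{1}_N+\frac{1}{M}\Xi^{-1}X^\dagger\Sigma^{-1}X\right) \ ,
  \label{model}
\end{align}
where the dagger denotes the transpose. The normalization constant will
not be needed. Angular brackets denote averages, and the $\nu$--th
matrix moment is $\langle(XX^\dagger/N)^\nu\rangle_A$. We abbreviate
\begin{align}
  q = 2L-1-(K+N) \ ,
  \label{qdef}
\end{align}
so that the assumption on $L$ reads $q>-2$.

Write $\Xi=U\Theta U^\dagger$ with $U$ orthogonal and
$\Theta=\mathrm{diag}(\Theta_1,\ldots,\Theta_N)$, and make the linear
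substitution $X=\sqrt{M}\,Y\Theta^{1/2}U^\dagger$. In terms of the
columns $y_1,\ldots,y_N$ of $Y$, we define the $K\times K$ matrices
\begin{align}
  P_n = y_ny_n^\dagger \ , \qquad B_0=\Sigma \ , \qquad
  B_n = \Sigma+P_1+\cdots+P_n \ .
\end{align}
We then have
\begin{align}
  XX^\dagger = M\sum_{n=1}^N\Theta_nP_n \ .
  \label{sum}
\end{align}
Moreover, $X\Xi^{-1}X^\dagger=MYY^\dagger$. By the identity
$\det(\mathds{1}+FG)=\det(\mathds{1}+GF)$, the determinant in
Eq.~\eqref{model} equals $\det B_N/\det\Sigma$. Hence the density of $Y$
is proportional to ${\det}^{-L}B_N$. In particular, it is invariant
under permutations of the columns.

\subsection{A Single Student Vector}
\label{sec12}

Let $g$ be a centered Gaussian $K$ component vector with positive
definite covariance matrix $B$. For real $p>0$, let $\tau>0$ be an
independent scalar with density proportional to
$\tau^{p/2-1}\exp(-\tau/2)$. The Student vector $y=g/\sqrt{\tau}$ has the
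probability density
\begin{align}
  t_p(y|B) &\propto \frac{1}{\sqrt{\det B}}\int_0^\infty\tau^{(K+p)/2-1}
     \exp\left(-\frac{\tau}{2}\left(1+y^\dagger B^{-1}y\right)\right)\mathrm{d}\tau
     \nonumber\\
  &\propto \frac{1}{\sqrt{\det B}\,(1+y^\dagger B^{-1}y)^{(K+p)/2}}
   = \frac{{\det}^{(K+p-1)/2}B}{{\det}^{(K+p)/2}(B+yy^\dagger)} \ ,
  \label{student}
\end{align}
where the omitted factors depend on $K$ and $p$ only. The last step is
$\det(B+yy^\dagger)=(1+y^\dagger B^{-1}y)\det B$. The Gamma integral also
gives
\begin{align}
  \langle\tau^{-\nu}\rangle=\frac{1}{(p-2)(p-4)\cdots(p-2\nu)}
  \qquad\text{for}\quad p>2\nu \ ,
  \label{tau}
\end{align}
while this average is infinite for $p\le 2\nu$. The three Wick pairings
of four Gaussian factors yield
$\langle(gg^\dagger)^2\rangle=2B^2+(\tr B)B$. Therefore
\begin{align}
  \langle yy^\dagger\rangle=\frac{B}{p-2} \quad (p>2) \ , \qquad
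  \langle(yy^\dagger)^2\rangle=\frac{2B^2+(\tr B)B}{(p-2)(p-4)} \quad (p>4) \ .
  \label{vec}
\end{align}

\subsection{Telescoping Product}
\label{sec13}

Draw the columns one after the other, $y_n$ from the density
$t_{q+n+1}(y_n|B_{n-1})$. This is legitimate, as $q+n+1>0$ and $B_{n-1}$
is positive definite. According to Eq.~\eqref{student}, the joint
density is
\begin{align}
  \prod_{n=1}^N t_{q+n+1}(y_n|B_{n-1}) \propto
  \prod_{n=1}^N\frac{{\det}^{(K+q+n)/2}B_{n-1}}{{\det}^{(K+q+n+1)/2}B_n}
  = \frac{{\det}^{L-N/2}\Sigma}{{\det}^{L}B_N} \ ,
  \label{telescope}
\end{align}
because $K+q+N+1=2L$. The left hand side is normalized by construction,
so it is the density of $Y$. We read off two facts. First, $y_1$ has the
density $t_{q+2}(y_1|\Sigma)$, and by permutation symmetry so does every
column. Second, for $1\le n<N$ and $q+n>0$, Eq.~\eqref{vec} gives the
conditional average
\begin{align}
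  \langle P_{n+1}\,|\,y_1,\ldots,y_n\rangle = \frac{\Sigma+P_1+\cdots+P_n}{q+n} \ .
  \label{rule}
\end{align}
This is a matrix analogue of the rule for P\'olya's urn. The first two
moments require it only for $n=1$.

Convergence is settled at the same time. By Eq.~\eqref{tau},
$\langle|y_n|^{2\nu}\rangle$ is finite precisely when $q+2>2\nu$. In that
case, H\"older's inequality makes every product of $\nu$ factors $P_n$
absolutely integrable, which justifies all iterated averages below.
Conversely, Eq.~\eqref{sum} implies
$\tr(XX^\dagger)^\nu\ge(M\Theta_1|y_1|^2)^\nu$. Thus, for
$\nu=1,2,\ldots$, the $\nu$--th matrix moment exists if and only if
\begin{align}
  q>2\nu-2 \ , \qquad\text{that is,}\qquad L>\frac{K+N-1}{2}+\nu \ .
  \label{exist}
\end{align}

\section{First Matrix Moment}
\label{sec2}

Let $q>0$. Equation~\eqref{vec} with $p=q+2$ and $B=\Sigma$ gives
$\langle P_n\rangle=\Sigma/q$ for all $n$. Summing as in Eq.~\eqref{sum},
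we obtain
\begin{align}
  \left\langle\frac{1}{N}XX^\dagger\right\rangle_A
  = \frac{M}{q}\,\frac{\tr\Xi}{N}\,\Sigma
  \qquad\text{for}\quad L>\frac{K+N+1}{2} \ .
  \label{first}
\end{align}
This is the first formula of Guhr and Schell, Eq.~(32) in
Ref.~\cite{GS2020}.

\section{Second Matrix Moment}
\label{sec3}

The proof is completed in Sec.~\ref{sec31}. In Sec.~\ref{sec32}, we draw
the consequences for the matrix variance and turn to the Gaussian case.
We assume $q>2$ throughout.

\subsection{Reduction to Two Columns and Final Result}
\label{sec31}

We square Eq.~\eqref{sum} and separate equal from unequal indices.
Permutation symmetry leaves two averages,
\begin{align}
  \left\langle(XX^\dagger)^2\right\rangle_A
  = M^2\Big(\tr\Xi^2\,\langle P_1^2\rangle
    +\big((\tr\Xi)^2-\tr\Xi^2\big)\langle P_1P_2\rangle\Big) \ ,
  \label{split}
\end{align}
the second of which is absent for $N=1$. The first is contained in
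Eq.~\eqref{vec},
\begin{align}
  \langle P_1^2\rangle = \frac{2\Sigma^2+(\tr\Sigma)\Sigma}{q(q-2)} \ .
  \label{P11}
\end{align}
In the second, the rule~\eqref{rule} replaces $P_2$ with
$(\Sigma+P_1)/(q+1)$, so that
\begin{align}
  \langle P_1P_2\rangle
  = \frac{\langle P_1\rangle\Sigma+\langle P_1^2\rangle}{q+1}
  = \frac{q\Sigma^2+(\tr\Sigma)\Sigma}{(q+1)q(q-2)} \ .
  \label{P12}
\end{align}
Inserting both into Eq.~\eqref{split} yields, for $L>(K+N+3)/2$,
\begin{align}
  \left\langle\left(\frac{1}{N}XX^\dagger\right)^2\right\rangle_A
  &= \frac{M^2}{q(q-2)}\Bigg(
     \left(2\frac{\tr\Xi^2}{N^2}
       +\frac{q}{q+1}\,\frac{(\tr\Xi)^2-\tr\Xi^2}{N^2}\right)\Sigma^2 \nonumber\\
  &\qquad\qquad +\left(\frac{\tr\Xi^2}{N^2}
       +\frac{1}{q+1}\,\frac{(\tr\Xi)^2-\tr\Xi^2}{N^2}\right)(\tr\Sigma)\Sigma\Bigg) \ .
  \label{second}
\end{align}
With $q$ from Eq.~\eqref{qdef}, this is the second formula of Guhr and
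Schell, Eq.~(75) in Ref.~\cite{GS2020}, and the proof is complete.

The moments of $X^\dagger X/K$ follow by exchanging $(K,\Sigma)$ with
$(N,\Xi)$. Indeed, $X^\dagger$ is distributed according to
Eq.~\eqref{model} with this exchange, which leaves $q$ unaltered.

\subsection{Matrix Variance and Gaussian Case}
\label{sec32}

The matrix variance is the second matrix moment minus the square of the
first. For the centered matrices $D_n=P_n-\Sigma/q$, the
rule~\eqref{rule} becomes $\langle D_2\,|\,y_1\rangle=D_1/(q+1)$, whence
$\langle D_1D_2\rangle=\langle D_1^2\rangle/(q+1)$. The
splitting~\eqref{split} applies equally to the $D_n$, and
$\langle D_1^2\rangle=\langle P_1^2\rangle-\Sigma^2/q^2$. For
$L>(K+N+3)/2$, we find
\begin{align}
  \mathrm{var}_A\left(\frac{1}{N}XX^\dagger\right)
  = \frac{M^2}{N^2}\;\frac{q\,\tr\Xi^2+(\tr\Xi)^2}{q+1}\;
    \frac{(q+2)\Sigma^2+q(\tr\Sigma)\Sigma}{q^2(q-2)} \ .
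  \label{var}
\end{align}
The dependences on $\Xi$ and $\Sigma$ factorize.

Three of the four coefficients in Eq.~\eqref{var} agree with Eq.~(78) of
Ref.~\cite{GS2020}. The coefficient of $(\tr\Xi^2)\Sigma^2$ has the
denominator $q^2(q-2)$ there, whereas Eq.~\eqref{var} gives
$q(q+1)(q-2)$. This is a slip in the final subtraction and does not
affect the two moments. As a check, take $K=N=M=1$, $\Sigma=\Xi=1$ and
$L=3$, so that $q=3$. For the weight $(1+x^2)^{-3}$ one has
$\langle x^2\rangle=1/3$ and $\langle x^4\rangle=1$. The variance of $x^2$
is $8/9$, as in Eq.~\eqref{var}, while the quoted formula gives $37/36$.

In the Gaussian model,
$w_G\propto\exp(-\tr\Xi^{-1}X^\dagger\Sigma^{-1}X/2)$, the substitution of
Sec.~\ref{sec11} with $M=1$ makes the columns independent Gaussian
vectors with covariance matrix $\Sigma$. Then $\langle P_1\rangle=\Sigma$,
$\langle P_1^2\rangle=2\Sigma^2+(\tr\Sigma)\Sigma$ and
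$\langle P_1P_2\rangle=\Sigma^2$. The first moment is $(\tr\Xi/N)\Sigma$,
and Eq.~\eqref{split} gives
\begin{align}
  \left\langle\left(\frac{1}{N}XX^\dagger\right)^2\right\rangle_G
  &= \frac{\tr\Xi^2+(\tr\Xi)^2}{N^2}\,\Sigma^2
     +\frac{\tr\Xi^2}{N^2}\,(\tr\Sigma)\Sigma \ , \\
  \mathrm{var}_G\left(\frac{1}{N}XX^\dagger\right)
  &= \frac{\tr\Xi^2}{N^2}\left(\Sigma^2+(\tr\Sigma)\Sigma\right) \ .
\end{align}
These three expressions are the limits of Eqs.~\eqref{first},
\eqref{second} and~\eqref{var} for $L,M\to\infty$ with $M/L\to2$ at fixed
$K$ and $N$, since then $M/q\to1$.

\section{Conclusions}
\label{sec4}

We rederived the first two matrix moments of the real, doubly correlated
algebraic Wishart model for all dimensions, all positive definite
$\Sigma$ and $\Xi$, and all values of $L$ for which these moments exist.
The proof consists of the telescoping product~\eqref{telescope}, the
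vector moments~\eqref{vec} and the single conditional
average~\eqref{P12}. The last step replaces the Aomoto and extended
Ingham--Siegel integrals of Ref.~\cite{GS2020}, as well as the inverse
Wishart moments of the textbook route. It also explains the factor
$q+1=2L-(K+N)$ in the result: its inverse is the correlation coefficient
between corresponding entries of $P_n$ and $P_m$ for $n\ne m$.

Guhr and Schell asked about higher moments, noting that the third one is
already very laborious with their method. The Appendix obtains it from
the rule~\eqref{rule} in a few lines. From the fourth moment on, there
are terms such as $P_1P_2P_1P_2$ in which no column occurs linearly. They
require higher conditional moments of the Student vectors in
Eq.~\eqref{telescope}, and we do not pursue them here.

\appendix

\section{Third Matrix Moment}
\label{app1}

Let $L>(K+N+5)/2$, that is, $q>4$. We put $s_j=\tr\Sigma^j$,
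$\xi_j=\tr\Xi^j$, $Q=q(q-2)(q-4)$ and
$T_{lmn}=\langle P_lP_mP_n\rangle$. For a single column, Wick's rule and
Eq.~\eqref{tau} give
\begin{align}
  \langle P_1\Sigma P_1\rangle=\frac{2\Sigma^3+s_2\Sigma}{q(q-2)} \ , \qquad
  T_{111}=\frac{8\Sigma^3+4s_1\Sigma^2+(s_1^2+2s_2)\Sigma}{Q} \ .
\end{align}
In each of the remaining products, some column occurs exactly once.
Removing it with the rule~\eqref{rule} and using Eqs.~\eqref{P11}
and~\eqref{P12}, we obtain
\begin{align}
  T_{112} &= \frac{\langle P_1^2\rangle\Sigma+T_{111}}{q+1}
   = \frac{2q\Sigma^3+qs_1\Sigma^2+(s_1^2+2s_2)\Sigma}{(q+1)Q} \ , \\
  T_{121} &= \frac{\langle P_1\Sigma P_1\rangle+T_{111}}{q+1}
   = \frac{2q\Sigma^3+4s_1\Sigma^2+(s_1^2+(q-2)s_2)\Sigma}{(q+1)Q} \ , \\
  T_{123} &= \frac{\langle P_1P_2\rangle\Sigma+T_{121}+T_{122}}{q+2}
   = \frac{q^2\Sigma^3+2qs_1\Sigma^2+(2s_1^2+qs_2)\Sigma}{(q+1)(q+2)Q} \ ,
\end{align}
where $T_{122}=T_{211}=T_{112}^\dagger=T_{112}$ by permutation symmetry
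and transposition. We now cube Eq.~\eqref{sum} and sort the index triples
by their coincidences, which leads to
\begin{align}
  \left\langle\left(\frac{1}{N}XX^\dagger\right)^3\right\rangle_A
  &= \frac{M^3}{N^3}\Big(\xi_3T_{111}
     +(\xi_1\xi_2-\xi_3)(2T_{112}+T_{121}) \nonumber\\
  &\qquad\qquad +(\xi_1^3-3\xi_1\xi_2+2\xi_3)T_{123}\Big) \ .
\end{align}
For $N<3$, the terms involving more than $N$ distinct columns have
vanishing prefactors and are to be omitted.

\end{document}
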